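\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\ov}{\overline}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\begin{center}
\uppercase{\bf When one electrician wears gloves: a solved partizan ruleset with entailing moves}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In \textsc{christmas lights' fixture}, an impartial ruleset solved by Larsson, Nowakowski, and Santos, an electrician who removes a socket lying between two bulbs gets a shock and must move again. We ask what happens when the shock need not affect both players. Each run of sockets may now shock nobody, only Left, only Right, or both. When no run shocks only Right (for instance, when Right wears gloves), we give a complete solution: an explicit rule for the outcome of every disjunctive sum, which contains the impartial solution. To our knowledge, this is the first complete solution of a partizan ruleset with entailing moves. When both kinds of one-sided runs are allowed, we prove a two-ahead rule and find the outcome of any component plus an impartial position. However, deciding the winner of a general sum is then NP-hard if lengths are written in binary, even with at most one socket per component.
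\end{abstract}

\section{Introduction}
An entailing move restricts the opponent's reply. The simplest example is a \emph{carry-on move}, after which the same player must move again. Such moves appear in \emph{Winning Ways} \cite{WW}, but they escape the classical theory of disjunctive sums. Larsson, Nowakowski, and Santos extended the Sprague--Grundy theory to cover them \cite{LNS1}. They then answered a request of Conway by completely solving a nontrivial ruleset with entailing moves, \textsc{christmas lights' fixture} \cite{LNS2}. The impartial theory has since been extended to games with cycles \cite{Cyc,Sue}.

Less is known about partizan play. The algebraic framework is the affine normal play of \cite{LNS3}, where individual positions of \textsc{whackenbush} and \textsc{atari go} are evaluated. That paper points out that the literature lacks analyses of partizan rulesets with entailing moves, and we know of no later complete solution of one.

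The fixture suggests a way to obtain such a ruleset. Its carry-on moves are caused by electric shocks, so suppose that one electrician wears insulating gloves. Both players still have the same positions and the same moves. They differ only in which moves end the turn. Are the gloves an advantage, and who wins?

We answer this in a setting where each run of sockets has its own set of vulnerable players. Compared with a harmless run, a run that shocks only Left never hurts her, and it has no effect unless it consists of a single socket (Theorem~\ref{gloves}). If no run shocks only Right, the outcome of any position can be read off in a linear number of arithmetic operations (Theorem~\ref{main}). This includes both the game with gloves and the game of \cite{LNS2}. If each player has runs that shock that player alone, much of the analysis survives (Theorems~\ref{ahead} and~\ref{one}), but sums become NP-hard when lengths are written in binary (Theorem~\ref{hard}). For that encoding, every choice of permitted kinds of runs is therefore classified as polynomial or NP-hard.

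\subsection{\sc partizan christmas lights' fixture}
As in \cite{LNS2}, \emph{bulb} means a replaceable bulb and \emph{socket} means a broken socket. The electricians are Left (she) and Right (he).

\medskip\noindent
\emph{Positions}: A position is a disjunctive sum of components, each a finite string of bulbs and sockets. A \emph{run} is a maximal block of consecutive sockets. Each run has a color: a \emph{white} run shocks nobody, a \emph{blue} run shocks only Left, a \emph{red} run shocks only Right, and a \emph{green} run shocks both.

\medskip\noindent
\emph{Moves}: Either player may make either of the following moves.
\begin{enumerate}
\item \emph{Cut} a bulb, that is, delete it and everything to its right in its component.
\item \emph{Remove} a socket and join the two ends. If the socket lay directly between two bulbs and its color shocks the player, then that player must move again, in any component.
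\end{enumerate}

\noindent
\emph{Winning condition}: A player who has to move in the empty position loses.

\medskip
If all runs are green, this is the ruleset of \cite{LNS2}. If all are blue, Right is wearing gloves. If all are white, it is \textsc{green hackenbush} on stalks with loops.

\section{Review of theory and some notation}
A move that passes the turn is \emph{quiet}. A \emph{turn} consists of zero or more carry-on moves followed by one quiet move. Thus, a player who can reach $G'$ from $G$ by carry-on moves, and who wins $G'$ playing first, also wins $G$ playing first. In the notation of \cite{LNS3}, a carry-on move by Left to $G'$ is the option $\{\infty\,|\,G'\}$.

The outcome $o(G)$ is $\cL$, $\cR$, $\cN$, or $\cP$, according as Left, Right, the first player, or the second player wins. Outcomes are ordered from Left's point of view. Every result below has a \emph{mirror image}, obtained by exchanging Left with Right and blue with red.

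A position with only white and green runs is impartial, so its outcome is $\cN$ or $\cP$. By \cite{LNS1}, it is equivalent, among impartial games, either to a nimber $*n$ or to the \emph{moon}, whose sum with every nimber is an $\cN$-position. Our proofs use only the rules of play.

Following \cite{LNS2}, we write $\ov n$ for $n$ consecutive bulbs and $|m|$ for a run of $m$ sockets. A subscript $w$, $b$, $r$, or $g$ gives the color. We also use the following terms.
\begin{enumerate}
\item A run is \emph{inner} if it has a bulb on each side. Runs never merge, and a run that is not inner can never cause a shock. We therefore regard a run as white as soon as it is not inner.
\item A \emph{ghost} is an inner green run of one socket.
\item A \emph{spark} is an inner blue or red run of one socket.
\item A component is \emph{charged} if it contains a spark. Its \emph{first} spark is the leftmost one.
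\end{enumerate}
Left's carry-on moves are the removals of ghosts and blue sparks. Right's are the removals of ghosts and red sparks.

\section{Analysis of {\sc partizan christmas lights' fixture}}
We first eliminate all blue and red runs other than sparks. Next, we evaluate positions without sparks. We then study the effect of sparks on sums, and finish with the complete solution.

\subsection{One-sided shocks}

\begin{lemma}\label{tail}
Let $\sigma$ be a blue spark of $G$. Let $G^-$ be obtained by deleting $\sigma$ and everything to its right in its component. Then $o(G)\geqslant o(G^-)$.
\end{lemma}

\begin{proof}
Call the deleted pieces the \emph{tail}. Moves outside the tail are the same in both positions, and are quiet in one exactly when they are quiet in the other. Left follows a winning strategy for $G^-$. If a cut outside the tail deletes it, the two positions become identical. A carry-on move by Right in the tail does not affect $G^-$ and leaves $\sigma$ a spark.

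If Right makes a quiet move in the tail, Left deletes the rest of the tail in one turn. If he removed $\sigma$, she cuts the first bulb of the tail. If he cut that bulb, she removes $\sigma$, which is now a quiet move. Otherwise, she removes $\sigma$, carries on, and cuts that bulb. In each case Right faces the current position of the game $G^-$, in which it was already his move.
\end{proof}

\begin{theorem}\label{gloves}
Let $G$ have an inner blue run of $m$ sockets, and let $G^w$ be obtained by painting that run white. Then $o(G)\geqslant o(G^w)$, with equality if $m\geqslant2$.
\end{theorem}

\begin{proof}
Left follows a winning strategy for $G^w$. This is possible until the run has become a spark $\sigma$ and the strategy tells her to remove it. Suppose that this happens, and let $H$ be the position after the removal. Left wins $H$ playing second. In $H$, Right can cut the bulb that followed $\sigma$, so Left wins the resulting position playing first. That position is the current one with $\sigma$ and everything to its right deleted. By Lemma~\ref{tail}, she wins the current position playing first.

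Now let $m\geqslant2$, and let $G'$ be $G^w$ with two sockets of the run deleted. Let $G^c$ be $G$ with the run painted in color $c$. We claim that a player who wins $G'$, and whom $c$ does not shock, also wins $G^c$ with the same player starting. That player follows the strategy for $G'$. While the run is nonempty in $G'$, it has at least three sockets in $G^c$, so removals from it are quiet in both games. If it is empty in $G'$ and the opponent removes one of the two extra sockets, the player removes the other. Both moves are quiet, and the claim follows.

Taking $c$ white gives $o(G^w)=o(G')$. Taking $c$ blue and the player to be Right gives $o(G)\leqslant o(G')$.
\end{proof}

Call a position \emph{reduced} if all its blue and red runs are sparks. By Theorem~\ref{gloves} and its mirror image, painting all other blue and red runs white preserves the outcome. Followers of a reduced position are reduced, and no move in a reduced position creates a spark.

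\begin{observation}
A one-sided carry-on move is not an advantage in general. Making Left's move in $*=\{0\,|\,0\}$ a carry-on move gives $\{\{\infty\,|\,0\}\,|\,0\}$, a negative game \cite{LNS3}. Theorem~\ref{gloves} depends on the bulb that follows the spark.
\end{observation}

\subsection{Positions without sparks}
To each run $\rho$ of $m$ sockets in a reduced position we attach a map $\varphi_\rho$ on the nonnegative integers. If $\rho$ is a ghost or a spark, then $\varphi_\rho$ is the identity. Otherwise,
$$\varphi_\rho(x)=\begin{cases}
x\oplus\big((m-1)\bmod 2\big)&\text{if $\rho$ is green and $x\geqslant2$,}\\
x\oplus(m\bmod 2)&\text{if $\rho$ is white or $x\leqslant1$,}
\end{cases}$$
where $\oplus$ is the nim-sum. Each $\varphi_\rho$ is an involution that preserves every pair $\{2i,2i+1\}$. For a green run with $m\geqslant2$, the number $\varphi_\rho(0)$ does not change when a cut turns the run white.

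Read a component from right to left, starting from $0$. Add $1$ at each bulb and apply $\varphi_\rho$ at each run $\rho$. The number obtained after reading a suffix is the \emph{height} of that suffix. The height $h(G)$ of a position is the nim-sum of the heights of its components. Removing a ghost or a spark changes no height.

A ghost is \emph{lunar} if the suffix to its right has height $1$. A position is \emph{lunar} if it has a lunar ghost. When all inner runs are green, the next theorem restates the solution in \cite{LNS2}. We need white runs as well, so we include a proof.

\begin{theorem}\label{imp}
A reduced position $G$ without sparks is a $\cP$-position if and only if $h(G)=0$ and $G$ is not lunar. Hence $G$ is the moon if it is lunar, and $*h(G)$ otherwise.
\end{theorem}

\begin{proof}
We establish three facts.

(a) \emph{A quiet move between two non-lunar positions changes the height.} A cut changes the height of the suffix starting at that bulb from some $x\geqslant1$ to $0$. Now consider a quiet removal from a run $\rho$ with height $x$ to its right. It changes $\varphi_\rho(x)$ to $\varphi_\rho(x)\oplus1$, unless $\rho$ is green, $m=2$, and $x=1$. In that case it creates a lunar ghost, which is excluded.

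Further to the left, the same injective maps are applied before and after the move, so the heights stay different. The only exception is a ghost just before the cut bulb, which turns white. There the height changes from $x$ to $1$, and $x\neq1$ because the ghost was not lunar.

(b) \emph{A component without ghosts has a quiet move to a non-lunar component of any smaller height $j$.} We prove this for suffixes that do not split a run, by induction on length. If the suffix begins with a bulb, cut it when $j=0$, and use induction otherwise.

Suppose that it begins with a run $\rho$ having height $x$ to its right, so that $j<\varphi_\rho(x)$. If $j$ lies in a lower pair than $\varphi_\rho(x)$, then $\varphi_\rho(j)<x$, and induction lets us change $x$ to $\varphi_\rho(j)$. Otherwise $j=\varphi_\rho(x)\oplus1$, and we remove a socket of $\rho$. This fails only if $\rho$ is green, $m=2$, and $x=1$. Then $j=0$, and we cut the bulb after $\rho$ instead.

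(c) \emph{From a lunar position, some turn leads to a position of the same height without ghosts.} Remove all ghosts except one lunar ghost, and cut the bulb after it. The suffix starting at that socket has height $1$ before and after the cut.

Let $Z$ be the set of non-lunar positions of height $0$. Carry-on moves from $Z$ stay in $Z$, so every turn from $Z$ leaves $Z$ by (a). If $h(G)\neq0$, the player removes all ghosts and reaches $Z$ by (b), as in \textsc{nim}. If $h(G)=0$ and $G$ is lunar, the player reaches $Z$ by (c). So $Z$ is the set of $\cP$-positions. The last assertion follows by considering $G+\ov n$.
\end{proof}

\begin{observation}
The sum $\ov1\,|2|\,\ov2+\ov n$ is a $\cP$-position for $n=3$ if the run is white, blue, or red, but for $n=4$ if it is green. The effect of shocks on long runs found in \cite{LNS2} requires both electricians to be vulnerable.
\end{observation}

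\subsection{Half-Moon Theorem and Two-Ahead Rule}
In an impartial sum, a moon gives the win to whoever starts. A blue spark does this for Left.

\begin{theorem}[Half-Moon Theorem]\label{half}
Let $G$ be reduced, with exactly one charged component. If its first spark $\sigma$ is blue, then Left wins $G$ playing first.
\end{theorem}

\begin{proof}
We use induction on the number of pieces. Left can begin by removing all ghosts, so assume that there are none. Let $Y$ be the suffix to the right of $\sigma$. Let $G^\circ$ be obtained from $G$ by removing $\sigma$, and $G^\bullet$ by cutting the first bulb of $Y$. The position $G^\bullet$ has no sparks and no ghosts.

If Left wins $G^\circ$ playing first, she carries on to it. If $G^\bullet\in\cP$, she moves to it. Assume that neither holds. Then $G^\bullet\in\cN$, and every position without sparks that Left can reach from $G^\circ$ by a quiet move is in $\cN$.

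The suffix $Y$ is not a single bulb. If it were, $G^\circ$ would be an impartial $\cP$-position, so $h(G^\bullet)=h(G^\circ)=0$ and $G^\bullet\in\cP$ by Theorem~\ref{imp}. Left therefore cuts the second bulb of $Y$ if there is one, and removes a socket of $Y$ otherwise. This move is quiet. It leaves no ghosts, and $\sigma$ is now the only spark, so Right has no carry-on move.

If $\sigma$ is still a spark after Right's reply, Left wins by induction. Otherwise, he has removed $\sigma$, cut a bulb to its left, or cut the first bulb of $Y$. In the first two cases the result has no sparks and is reachable from $G^\circ$ by a quiet move of Left. In the third case it is $G^\bullet$. In all three, Left plays first in an $\cN$-position.
\end{proof}

For several charged components we need a second invariant. Read the sparks of a component from right to left, starting from $0$, and apply
$$x\mapsto\min(x+1,1)\ \text{ at a blue spark},\qquad x\mapsto\max(x-1,-1)\ \text{ at a red spark}.$$
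The result is the \emph{weight} of the component. Weight $1$ forces the first spark to be blue, and weight $-1$ forces it to be red. Let $W(G)$ be the sum of the weights of the components. The next theorem is modeled on the two-ahead rule for \textsc{hackenbush} flowers \cite{WW}.

\begin{theorem}[Two-Ahead Rule]\label{ahead}
Let $G$ be reduced. If $W(G)\geqslant1$, then Left wins playing first. If $W(G)\geqslant2$, then she also wins playing second.
\end{theorem}

\begin{proof}
We prove both statements together, by induction on the number of pieces. The two maps above are nondecreasing and do not increase distances. Hence removing a red spark cannot lower a weight, and removing a blue spark lowers it by at most $1$. Removing any other socket changes no weight. A cut either keeps the first spark or leaves no spark, so it cannot change a weight from $1$ to $-1$. Therefore a whole turn of Right lowers $W$ by at most $1$, and the second statement follows by induction.

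Now let $W(G)\geqslant1$, with Left to play. If a component has weight $-1$, she cuts its first bulb. Suppose instead that some charged component has weight $0$. If its first spark is red, the remaining sparks have weight $1$, and she removes the first spark quietly. If its first spark is blue, it also has a red spark. She cuts the bulb after the leftmost red spark, leaving only blue sparks. Each of these moves raises $W$ by $1$, and she wins by induction.

In the remaining case, all charged components have weight $1$. If there is only one, apply Theorem~\ref{half}. Otherwise $W(G)\geqslant2$. If some component has a red spark, Left cuts the bulb after its leftmost red spark. This preserves $W$, and she wins by induction. If all sparks are blue, she removes all but one by carry-on moves and applies Theorem~\ref{half}.
\end{proof}

\subsection{A left-to-right scan and the complete solution}
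Let $G=C+H$ be reduced, where $C$ is the only charged component. The \emph{scan} of $G$ reads $C$ from left to right with a counter $t$, initially $h(H)$. It \emph{stops} at a bulb if $t=0$, and at a ghost or spark if $t=1$. Otherwise, a bulb replaces $t$ by $t-1$, and a run $\rho$ replaces $t$ by $\varphi_\rho(t)$. A block $\ov k$ can be processed in one step: the scan stops inside it if $t<k$, and otherwise subtracts $k$.

\begin{lemma}\label{scan}
Suppose that the first spark $\sigma$ of $C$ is blue. Right has a turn that ends with a cut and leaves a $\cP$-position without sparks if and only if the scan stops at or before $\sigma$.
\end{lemma}

\begin{proof}
In such a turn, the cut bulb $\beta$ lies to the left of $\sigma$ or immediately after it. By Theorem~\ref{imp}, what remains of $C$ has height $h(H)$. This height is computed by applying to $0$ the maps of the bulbs and runs of $C$ before $\beta$. There is one exception: if a ghost or spark stands just before $\beta$ at the time of the cut, it turns white and sends $0$ to $1$. The scan inverts these maps one at a time. So, unless it has stopped earlier, it reaches $\beta$ with $t=0$ or, in the exceptional case, reaches that socket with $t=1$.

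Conversely, suppose that the scan stops at or before $\sigma$. If it stops at a bulb, Right removes all ghosts of $G$ and cuts that bulb. If it stops at a socket, he removes all other ghosts and cuts the bulb after that socket. Reversing the scan shows that the result has height $0$. It has no sparks or ghosts, so it is a $\cP$-position.
\end{proof}

Let $\sigma_1,\ldots,\sigma_p$ be the sparks of $C$, from left to right. For $2\leqslant j\leqslant p$, let $G_j$ be $G$ with all ghosts and the sparks $\sigma_1,\ldots,\sigma_{j-1}$ removed.

\begin{theorem}\label{one}
Let $G$ be reduced, with exactly one charged component, and let $\sigma_1$ be blue. Right wins playing first if and only if at least one of the following holds:
\begin{enumerate}
\item the scan stops at or before $\sigma_1$;
\item $h(G)=0$, and $\sigma_1$ is the only blue spark;
\item for some $j\geqslant2$, the sparks $\sigma_2,\ldots,\sigma_j$ are red and Left loses $G_j$ playing first.
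\end{enumerate}
\end{theorem}

\begin{proof}
In case 1, Right wins by Lemma~\ref{scan}. In case 2, he removes all ghosts and red sparks, and then $\sigma_1$, reaching a $\cP$-position. In case 3, he removes all ghosts and $\sigma_2,\ldots,\sigma_{j-1}$, and then $\sigma_1$, reaching $G_j$.

Conversely, let a winning turn of Right lead to $G'$. By Theorem~\ref{half}, $\sigma_1$ is not a spark of $G'$. If the turn ends with a cut, then $G'$ has no sparks and Lemma~\ref{scan} gives case 1. Otherwise, it ends with the removal of $\sigma_1$, and every other spark that he removed is red. If no spark remains, then $h(G)=h(G')=0$, which is case 2.

If sparks remain, the first of them, say $\sigma_j$, is red by Theorem~\ref{half}. Let $G''$ be $G'$ with its ghosts removed. Left can carry on from $G'$ to $G''$, so she loses $G''$ playing first. Moreover, $G''$ is $G_j$ with some red sparks to the right of $\sigma_j$ removed.

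Suppose that Left has a winning turn in $G_j$. By the mirror image of Theorem~\ref{half}, it ends either with a cut that leaves no spark or with the removal of $\sigma_j$. She can play the same turn in $G''$. After a cut, the two results are identical. After the removal, Right can carry on from the result in $G_j$ to the result in $G''$. Either way, the turn also wins in $G''$, a contradiction. So case 3 holds.
\end{proof}

In case 3, the mirror image of the theorem applies to $G_j$ and refers only to positions $G_i$ with $i>j$. Together with Theorem~\ref{half}, this determines the outcome of any position with one charged component, whatever its colors. The number of arithmetic operations is at most quadratic in the number of blocks $\ov n$ and $|m|$. Without red runs, the recursion disappears and all sums are covered.

\begin{theorem}[Complete solution]\label{main}
Let a position have no red runs. Paint white every blue run that is not a spark, and call the result $G$. The outcome of the position is as follows.
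\begin{enumerate}
\item If no component is charged, it is $\cP$ when $h(G)=0$ and $G$ is not lunar, and $\cN$ otherwise.
\item If exactly one component is charged, it is $\cN$ when the scan stops at or before the first spark, or when there is only one spark and $h(G)=0$. Otherwise it is $\cL$.
\item If at least two components are charged, it is $\cL$.
\end{enumerate}
In particular, the outcome is never $\cR$. It can be found with a number of arithmetic operations linear in the number of blocks.
\end{theorem}

\begin{proof}
Painting preserves the outcome by Theorem~\ref{gloves}. Item 1 is Theorem~\ref{imp}, and item 2 follows from Theorems~\ref{half} and~\ref{one}. Every charged component has weight $1$, so item 3 follows from Theorem~\ref{ahead}. The heights and the scan each take one pass over the blocks.
\end{proof}

\begin{observation}
The closing example of \cite{LNS2} is the $\cN$-position
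$$\ov2\,|3|\,\ov5\,|1|\,\ov4\,|2|\,\ov2\;+\;\ov2\,|1|\,\ov3\,|1|\,\ov1\,|3|\,\ov1.$$
If Right puts on gloves, both components are charged, and he loses whoever starts. Now replace the second component by $\ov n$. The first one reduces to $\ov2\,|3|_w\,\ov5\,|1|_b\,\ov4\,|2|_w\,\ov2$, which has height $12$. The scan stops before the spark for $n\in\{0,1,2,3,4,5,7\}$, and at the spark for $n=9$. So Right wins playing first exactly for these values and for $n=12$.
\end{observation}

\begin{observation}
Sparks can tell moons apart. Both $\ov1\,|1|_g\,\ov1$ and $\ov2\,|1|_g\,\ov1$ are the moon, but their heights are $2$ and $3$. Adding $\ov1\,|1|_b\,\ov1$ gives an $\cN$-position in the first case and an $\cL$-position in the second. Moons also become distinguishable in the presence of cycles \cite{Cyc,Sue}.
\end{observation}

\section{Sums with blue and red sparks}
We now show that red runs cannot be admitted in Theorem~\ref{main} with any comparably efficient rule, unless $\mathrm{P}=\mathrm{NP}$.

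The outline of the reduction comes from the work of Burke, Ferland, Huntemann, and Teng on superstars and \textsc{blackout} \cite{BFHT}. A two-ahead rule makes the players convert components to nimbers in turn, and dummy components force one player to commit early. Their superstars have freely chosen sets of options. The components below offer only a set $\{0,2,v\}$ or, essentially, an interval, so we encode satisfiability as a question about spanning sets. We must also control the carry-on moves.

\begin{theorem}\label{hard}
When the lengths of blocks are written in binary, it is NP-hard to decide whether Left wins a position playing first. This holds even if every component has at most one socket and every socket is blue or red.
\end{theorem}

\begin{proof}
\emph{Components.} For $v\geqslant2$ and $k\geqslant8$, let
$$B_v=\ov1\,|1|_b\,\ov{v-1},\qquad R_v=\ov1\,|1|_r\,\ov{v-1},\qquad D=\ov k\,|1|_b\,\ov1.$$
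A move \emph{discharges} a charged component if it leaves no spark there. The components $B_v$ and $R_v$ can be discharged to exactly the heights $0$, $2$, and $v$. Every move in $D$ discharges it, and the possible heights are $0,\ldots,k-1$ and $k+1$. The \emph{total} $T$ is the nim-sum of the heights of the uncharged components. There are no green runs, so once all components are discharged, the position is in $\cP$ exactly when $T=0$.

\medskip\noindent
\emph{Construction.} Take a 3-SAT formula in the variables $x_1,\ldots,x_n$. Add the clauses $x_i\vee x_i\vee\neg x_i$ for all $i$, and let $m$ be the resulting number of clauses. Let $e_0,\ldots,e_n$ and $f_1,\ldots,f_m$ be the standard bases of $\mathbb F_2^{n+1}$ and $\mathbb F_2^m$, and put $\mathbf 1=f_1+\cdots+f_m$. To the literals we assign the vectors
$$a(x_i)=e_0+e_i,\qquad a(\neg x_i)=e_i.$$
Identifying bit vectors with integers, write
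$$\langle y,z,s\rangle=2^{n+5}y+16z+s\qquad(y\in\mathbb F_2^m,\ z\in\mathbb F_2^{n+1},\ 0\leqslant s<16).$$
The position consists of the following components:
\begin{itemize}
\item for each clause $c$ and each of its three literal occurrences $\ell$, a red component $R_u$ with $u=\langle f_c,a(\ell),1\rangle$;
\item for each clause $c$, a blue component $B_v$ with $v=\langle f_c,0,0\rangle$;
\item $2m-1$ copies of $B_4$, called \emph{dummies};
\item the component $D$, with $k=\langle\mathbf1,0,8\rangle$;
\item a string of $\langle\mathbf1,e_0,0\rangle$ bulbs.
\end{itemize}
This description can be written down in polynomial time. There are $3m$ red and $3m$ blue components, so $W=0$.

Call a turn \emph{regular} if it is a single move in which Left discharges a red component, or Right a blue one. During regular play, as long as $D$ is charged, the total is $T=\langle y,z,s\rangle$ with $s<8$. In particular $T\neq k+1$, and so
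\begin{equation}\label{goal}
D\text{ can be discharged to height }T\iff T<k\iff y\neq\mathbf1\text{ or }z=0.
\end{equation}
If $W=1$ and Right plays an irregular turn, then $W\geqslant1$ afterwards, and he loses by Theorem~\ref{ahead}. Likewise, Left must play regularly when $W=-1$.

\medskip\noindent
\emph{If the formula is satisfiable, Left wins.} Fix a satisfying assignment. Define a linear form $\lambda$ by $\lambda(e_0)=1$ and by $\lambda(e_i)=1$ exactly when $x_i$ is true. Then $\lambda(a(\ell))=0$ for every true literal $\ell$. In each clause, Left reserves the red component of one true literal. She always plays regularly, so we may assume that Right does too.

On her first turn, and after each discharge of a dummy, she discharges one of the $2m$ unreserved red components to $0$. When Right discharges the blue component $B_v$ of a clause, she discharges the reserved component $R_u$ of that clause. She chooses height $u$ if he chose $v$, and height $0$ otherwise. After each of these turns, $y=\mathbf1$ and $\lambda(z)=1$. By (\ref{goal}), Right loses if he keeps $D$ for last.

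If he discharges $D$ earlier, she continues with arbitrary regular turns until her last discharge. Since every $u$ is odd, she can then make $T$ odd. His last component offers only even heights, so again he loses.

\medskip\noindent
\emph{If the formula is unsatisfiable, Right wins against regular play.} Any choice of one literal from each clause contains two complementary literals. Because of the added clauses, it also contains a literal of every variable. The vectors of the chosen literals therefore span $\mathbb F_2^{n+1}$.

Right keeps $D$ for last, and begins by discharging the dummies. After Left's next turn, $m$ red components remain. Bit $c$ of $y$ is affected only by the components of clause $c$, and Right can set it as he likes when he discharges the blue one. Suppose that on one of his turns some clause has its blue component charged but no red component charged. He then sets its bit to $0$ permanently, and wins by (\ref{goal}).

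We may thus assume that one red component remains for each clause $c$, with literal $\ell_c$. Right chooses a set $S$ of clauses such that $\sum_{c\in S}a(\ell_c)$ equals the current $z$. For $c=1,\ldots,m$, he discharges the blue component of clause $c$, setting bit $c$ to $0$ if $c\in S$ and to $1$ otherwise. By the previous paragraph, Left must answer in the red component of the same clause. To leave bit $c$ equal to $1$, she must choose its height $u$ exactly when $c\in S$. So in the end $y\neq\mathbf1$ or $z=0$, and Right wins by (\ref{goal}).

\medskip\noindent
\emph{An irregular turn does not help Left.} Suppose that Right follows this strategy, and consider Left's first irregular turn while charged components remain. Afterwards $W\leqslant0$. If $W<0$, Right wins by the mirror image of Theorem~\ref{ahead}. If $W=0$, then either
\begin{enumerate}
\item[(A)] she made one quiet move that discharged nothing, or
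\item[(B)] she removed one blue spark, carried on, and discharged a red component.
\end{enumerate}
Suppose first that no charged component remains. Then we are in case (B), and the blue spark was that of $D$. The height is $\langle y,z,s\rangle\oplus(k+1)$ with $s<8$. This is nonzero, so Right wins.

Otherwise, Right plays regular turns, and Left must answer regularly. Now she makes the last discharge, in some component $R_u$. Right wins if his last discharge leaves a total outside $\{0,2,u\}$. In case (A), $D$ is still charged. He keeps it for last and has more than three totals to choose from. In case (B), the remaining charged components are untouched. Hence $u$ is odd, while his last component offers three distinct even heights. These give three distinct totals of the same parity, which cannot all lie in $\{0,2,u\}$.

Therefore Left wins playing first if and only if the formula is satisfiable.
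\end{proof}

\begin{observation}
Fix the set of colors permitted for inner runs, and write lengths in binary. By Theorem~\ref{main} and its mirror image, the winner can be found in polynomial time if blue or red is missing from the set. By Theorem~\ref{hard}, the problem is NP-hard if both are present. We do not know its complexity in the latter case when the fixture is written out piece by piece.
\end{observation}

\end{document}
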